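# A Sufficient Maximum Principle for Jump Diffusions with an Optimally Coupled Hamiltonian, and an Application to Finance

Claude

*Autonomous unpublished manuscript*

## Abstract

For square-integrable controlled jump diffusions with deterministic coefficients, we show that the Arrow-type sufficient maximum principle remains valid with a smaller Hamiltonian, in which the noises of the state and the adjoint are coupled so as to minimize their covariance. In a smooth example the new condition holds while the old one fails however the noise is represented. For compact control sets and $C^1$ Lipschitz data, the condition is also necessary if the dynamic programming operators preserve joint concavity in the state and a parameter. When optimal controls exist, these are the only systems for which it is necessary for all horizons, initial data and concave terminal rewards. We give an application to mutually exclusive investments.

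**Key words and phrases:** Jump diffusions, sufficient maximum principle, Arrow condition, optimal coupling, portfolio selection.

**MSC (2020):** 93E20, 49K45, 49Q22, 60G51, 91G10.

## 0 Introduction

This paper weakens the hypotheses of the sufficient maximum principle of Framstad, Øksendal and Sulem [12], studies through dynamic programming when the weaker condition is necessary, and applies it to a portfolio problem with a nonconvex constraint.

Sufficient conditions of this kind go back to Mangasarian and Arrow (see [23]) and, for diffusions, to Bismut [6]. Theorem 1.1 of [12] says that, under moment conditions, a control is optimal if it maximizes the Hamiltonian $H$ and both the maximized Hamiltonian and the terminal reward are concave in the state. Similar theorems now exist for many models, such as regime switching [25], self-exciting jumps [11] and delay evolution equations [18]. Zhou [26] allowed the maximum condition to take the second-order form of Peng [21], for convex control sets and jointly concave $H$. For nonconvex control sets and controlled jumps, a general *necessary* principle was recently found by Ma, Meng and Tang [19].

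These sufficient principles compare two controls driven by the same noise. Their hypotheses therefore depend on how the noise is written, although the rewards depend only on laws. We couple the two noises optimally instead, which produces a Hamiltonian $H_*\le H$.

- For deterministic coefficients and square-integrable states and adjoints, Arrow's inequality for $H_*$ suffices for optimality (Theorem 1.1). In this setting the theorem contains that of [12]. The control may enter every coefficient, and no ellipticity, differentiability or convexity of the control set is needed.
- The gain cannot be obtained by first rewriting the noise and then using $H$ (Example 1.6).
- For compact control sets and $C^1$ Lipschitz data, the condition is necessary for the systems that we call completely concave. Provided optimal controls exist, no larger class has this property (Theorem 2.1).

The transport tools are not new. The optimal Gaussian coupling is found in [20], and it was used for diffusions in [5]. Couplings of Lévy measures were used in [13], and optimal Lévy couplings are developed in [14, 17]. Lemma 1.3 is essentially contained in [14], and Lemma 1.5 is close in spirit to [1]. To our knowledge, the Hamiltonian $H_*$ and its use in Theorems 1.1 and 2.1 are new.

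As an illustration, we find the exact return below which no risk-averse investor should leave a complete jump diffusion market for an exclusive outside business.

## 1 The coupled maximum principle

A *basis* is a filtered probability space satisfying the usual conditions, with an $m$-dimensional Brownian motion $B$ and a Poisson random measure $N$ relative to the filtration. The intensity of $N$ is $dt\,\lambda(dz)$, with $\lambda$ $\sigma$-finite on $\mathbf R^\ell$, and $\tilde N$ is the compensated measure. We write $E_t=E[\,\cdot\,|\mathcal F_t]$.

For $\kappa=(\sigma,\eta)$ and $\zeta=(q,r)$ in the Hilbert space $\mathbf R^{n\times m}\times L^2(\lambda;\mathbf R^n)$, put

$$\langle\kappa,\zeta\rangle=\operatorname{tr}(\sigma^\top q)+\int\eta\cdot r\,d\lambda,\qquad \kappa\,dW=\sigma\,dB+\int\eta(z)\,\tilde N(dt,dz).$$

An *$L^2$ process* is an adapted process with square-integrable initial value and predictable coefficients such that

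$$dY=\beta\,dt+\kappa\,dW,\qquad E\int_0^T\big(|\beta|^2+\|\kappa\|^2\big)\,dt<\infty. \tag{1}$$

The state equation is

$$dX(t)=b(t,X(t),u(t))\,dt+\kappa(t,X(t^-),u(t))\,dW(t). \tag{2}$$

The control $u$ is predictable, with values in a Borel subset $U$ of a Euclidean space. The coefficients $b$, $\kappa=(\sigma,\eta)$ and the running reward $f$ are deterministic Borel functions. The terminal reward $g:\mathbf R^n\to[-\infty,\infty)$ is concave and Borel.

A pair $(u,X)$ is *admissible* from $(t,x)$ if $X$ is an $L^2$ process solving (2) on $[t,T]$ with $X(t)=x$, and $E[\int_t^T|f(s,X,u)|\,ds+g^-(X(T))]<\infty$. We set

$$J_u(t,x)=E\Big[\int_t^Tf(s,X(s),u(s))\,ds+g(X(T))\Big],\qquad V(t,x)=\sup J_u(t,x), \tag{3}$$

the supremum being over admissible pairs. We seek a pair attaining $V(0,x_0)$. The usual Hamiltonian is

$$H(t,x,u,p,\zeta)=f(t,x,u)+b(t,x,u)\cdot p+\langle\kappa(t,x,u),\zeta\rangle. \tag{4}$$

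For constant $\kappa$, let $\Gamma_h(\kappa)$ be the law of $\int_0^h\kappa\,dW$. It is centred and infinitely divisible. Define

$$\langle\kappa,\zeta\rangle_*=\inf\big\{E[\xi\cdot\xi']:\ (\xi,\xi')\text{ infinitely divisible},\ \xi\sim\Gamma_1(\kappa),\ \xi'\sim\Gamma_1(\zeta)\big\}. \tag{5}$$

Using the same $W$ for both variables shows that $\langle\kappa,\zeta\rangle_*\le\langle\kappa,\zeta\rangle$. By the Lévy–Khintchine formula, the Gaussian and jump parts in (5) can be chosen separately. The possible Gaussian cross-covariances are $\sigma Oq^\top$ with $O$ a contraction. Hence

$$\langle\kappa,\zeta\rangle_*=-\|\sigma^\top q\|_{\rm tr}+\inf_\pi\int y\cdot y'\,\pi(dy,dy'). \tag{6}$$

Here $\|\cdot\|_{\rm tr}$ is the sum of the singular values, and $\pi$ ranges over the Lévy measures on $\mathbf R^{2n}$ whose marginals, away from the origin, are the images of $\lambda$ under $\eta$ and $r$. The *coupled Hamiltonian* is

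$$H_*(t,x,u,p,\zeta)=f(t,x,u)+b(t,x,u)\cdot p+\langle\kappa(t,x,u),\zeta\rangle_*. \tag{7}$$

A *representation* of the system consists of a basis, possibly with other $m$ and $\lambda$, and a coefficient $\tilde\kappa$ such that $\Gamma_1(\tilde\kappa(t,x,u))=\Gamma_1(\kappa(t,x,u))$ for all $(t,x,u)$. Definition (5) involves only laws. It therefore makes sense for coefficients from different bases, and $H_*$ does not depend on the representation.

An *adjoint process* for an admissible pair $(\hat u,\hat X)$ is any $L^2$ process

$$d\hat p=-\hat\gamma\,dt+\hat\zeta\,dW \tag{8}$$

such that, almost surely,

$$g(x)\le g(\hat X(T))+\hat p(T)\cdot(x-\hat X(T))\quad\text{for all }x. \tag{9}$$

For differentiable data, the usual adjoint equation is the case $\hat\gamma=\nabla_xH(t,\hat X,\hat u,\hat p,\hat\zeta)$, $\hat p(T)=\nabla g(\hat X(T))$.

**Theorem 1.1.** *Let $(\hat u,\hat X)$ be admissible from $(0,x_0)$. Suppose that it has an adjoint process such that, $dt\times dP$-almost everywhere,*

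$$H_*(t,x,u,\hat p,\hat\zeta)\le H(t,\hat X,\hat u,\hat p,\hat\zeta)+\hat\gamma\cdot(x-\hat X)\quad\text{for all }(x,u)\in\mathbf R^n\times U. \tag{10}$$

*Then $(\hat u,\hat X)$ is optimal. Moreover, for every $(t,x)$, almost surely,*

$$V(t,x)\le E_t\Big[\int_t^Tf(s,\hat X,\hat u)\,ds+g(\hat X(T))\Big]+\hat p(t)\cdot(x-\hat X(t)). \tag{11}$$

*Both conclusions remain true when the competing pairs are taken from any other representation.*

**Remark 1.2.** The maximum and concavity conditions of [12] imply (10) with $H$ on the left and $\hat\gamma=\nabla_xH$; see [12, (22)–(23)]. Since $H_*\le H$, they imply (10). Stating the two conditions as one inequality is classical [16]. In Arrow's form, it is enough that $\sup_uH_*$ be concave in $x$, with value $H(t,\hat X,\hat u,\hat p,\hat\zeta)$ and supergradient $\hat\gamma$ at $\hat X$.

Our integrability convention differs from that of [12], where joint moments of the adjoint and each competitor are assumed finite. All comparisons in this paper refer to the $L^2$ setting.

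The proof needs three lemmas. For laws $\mu,\mu'$ on $\mathbf R^n$ with finite second moments, let

$$C(\mu,\mu')=\min\{E[\xi\cdot\xi']:\ \xi\sim\mu,\ \xi'\sim\mu'\}.$$

Random variables as arguments of $C$ stand for their laws. Clearly $C(\mu,\mu')$ is the product of the means plus the value of $C$ at the centred laws, and the latter is at most $0$.

We use three facts from [24, Chapter 1, Theorems 4.8 and 5.10]. First, with $W_2$ the quadratic Wasserstein distance, the gluing lemma gives

$$|C(\mu,\mu')-C(\nu,\mu')|\le W_2(\mu,\nu)\Big(\int|y|^2d\mu'\Big)^{1/2}. \tag{12}$$

Second, for random laws with integrable second moments,

$$C(E\mu,E\mu')\le E\,C(\mu,\mu'). \tag{13}$$

Third, *Kantorovich duality* says that the minimal transport cost for a continuous cost $c\ge0$ is the supremum of $\int\phi\,d\mu+\int\chi\,d\mu'$ over bounded continuous $\phi,\chi$ with $\phi(y)+\chi(y')\le c(y,y')$.

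**Lemma 1.3.** *The function $\langle\cdot,\cdot\rangle_*$ is continuous, and*

$$C(\Gamma_h(\kappa),\Gamma_h(\zeta))\le h\langle\kappa,\zeta\rangle_*,\qquad \lim_{h\downarrow0}h^{-1}C(\Gamma_h(\kappa),\Gamma_h(\zeta))=\langle\kappa,\zeta\rangle_*. \tag{14}$$

*Proof.* A coupling in (5) generates a Lévy process. Evaluating it at time $h$ gives the inequality.

Let $\Pi_h$ be an optimal coupling of $\Gamma_h(\kappa)$ and $\Gamma_h(\zeta)$, and let $\Theta_h$ be the compound Poisson law with jump measure $\Pi_h/h$. It is centred, and

$$\int y\cdot y'\,d\Theta_h=h^{-1}C(\Gamma_h(\kappa),\Gamma_h(\zeta)).$$

Its marginals are the laws of the two Lévy processes at an independent time $hM$, where $M$ is Poisson with mean $1/h$. They converge weakly to $\Gamma_1(\kappa)$ and $\Gamma_1(\zeta)$ and have the same second moments as their limits. Along any sequence $h\downarrow0$, the laws $\Theta_h$ are therefore tight, with uniformly integrable second moments. Every limit point is an infinitely divisible coupling as in (5), so the lower limit is at least $\langle\kappa,\zeta\rangle_*$.

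Continuity follows from (12), (14) and $W_2(\Gamma_h(\kappa_1),\Gamma_h(\kappa_2))\le\sqrt h\,\|\kappa_1-\kappa_2\|$. $\square$

Call $t$ *regular* for the process (1) if $\beta(t)$ and $\kappa(t)$ are square-integrable and

$$h^{-1}E\int_t^{t+h}\big(|\beta(s)-\beta(t)|^2+\|\kappa(s)-\kappa(t)\|^2\big)\,ds\to0\qquad(h\downarrow0).$$

By Lebesgue's differentiation theorem in Hilbert space, almost every $t$ is regular.

In the next two lemmas, $Y$ and $Y'$ are $L^2$ processes on possibly different bases. Unprimed quantities are evaluated at $(t,\omega)$ and primed ones at $(t,\omega')$. A relation holds *for all pairs* if it holds whenever $\omega$ and $\omega'$ lie outside null sets of their own spaces.

**Lemma 1.4.** *Let $t$ be regular for $Y$ and $Y'$. Let $\mu_h$ be the conditional law of $Y(t+h)$ given $\mathcal F_t$, put $R=|Y(t)|+\|\kappa(t)\|$, and define $\mu_h',R'$ likewise. There are random variables $\varepsilon_h,\varepsilon_h'\ge0$, tending to $0$ in $L^2$ as $h\downarrow0$, such that for each $h$ and all pairs*

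$$\big|C(\mu_h,\mu_h')-Y\cdot Y'-h(\beta\cdot Y'+Y\cdot\beta')-C(\Gamma_h(\kappa),\Gamma_h(\kappa'))\big|\le h(\varepsilon_hR'+R\varepsilon_h'+\varepsilon_h\varepsilon_h'). \tag{15}$$

*Proof.* Put $\beta_h=h^{-1}E_t\int_t^{t+h}\beta\,ds$ and

$$\delta_h=\Big(h^{-1}E_t\int_t^{t+h}\|\kappa(s)-\kappa(t)\|^2ds\Big)^{1/2}+\Big(E_t\int_t^{t+h}|\beta(s)|^2ds\Big)^{1/2}.$$

Then $\beta_h\to\beta(t)$ and $\delta_h\to0$ in $L^2$, and $\sqrt h\,|\beta_h|\le\delta_h$.

The mean of $\mu_h$ is $Y+h\beta_h$. The conditional law of $\int_t^{t+h}\kappa(t)\,dW$ is $\Gamma_h(\kappa(t))$. By the Itô isometry, the centred version of $\mu_h$ lies within $W_2$-distance $\sqrt h\,\delta_h$ of it. Two applications of (12) give

$$\big|C(\mu_h,\mu_h')-(Y+h\beta_h)\cdot(Y'+h\beta_h')-C(\Gamma_h(\kappa),\Gamma_h(\kappa'))\big|\le h\big(\delta_h\|\kappa'\|+\|\kappa\|\delta_h'+\delta_h\delta_h'\big).$$

Thus (15) holds with $\varepsilon_h=|\beta_h-\beta(t)|+2\delta_h$. $\square$

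**Lemma 1.5 (Integration by parts under optimal coupling).** *Let $a,a'$ be real processes, integrable with respect to $dt\times dP$ and $dt\times dP'$. Suppose that for almost every $t\in[t_0,T]$ and all pairs*

$$\beta\cdot Y'+Y\cdot\beta'+\langle\kappa,\kappa'\rangle_*\le a+a'. \tag{16}$$

*Then $c(t)=C(Y(t),Y'(t))$ satisfies*

$$c(T)-c(t_0)\le E\int_{t_0}^Ta\,dt+E'\int_{t_0}^Ta'\,dt. \tag{17}$$

*Proof.* Fix a time $t$, regular for both processes, at which (16) holds and $a,a'$ are integrable. By (14)–(16), for all pairs,

$$C(\mu_h,\mu_h')\le Y\cdot Y'+h(a+a')+h(\varepsilon_hR'+R\varepsilon_h'+\varepsilon_h\varepsilon_h'). \tag{18}$$

Both sides are continuous functions of $\Xi=(Y,a,R,\varepsilon_h,\mu_h)$ and $\Xi'$, which take values in a Polish space when laws carry the metric $W_2$. So (18) holds on the product of the supports of $\Xi$ and $\Xi'$, and hence almost surely under every coupling of them.

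By the gluing lemma, choose a coupling under which $E[Y\cdot Y']=c(t)$. The law of $Y(t+h)$ is $E\mu_h$, and similarly for $Y'$. Therefore (13), (18) and the Cauchy–Schwarz inequality give

$$c(t+h)\le c(t)+h\big(Ea(t)+E'a'(t)\big)+o(h). \tag{19}$$

To integrate (19), take arbitrary $t$ and $h$. Couple $(Y(t),\mu_h)$ and $(Y'(t),\mu_h')$ in the same way, and bound $C(\mu_h,\mu_h')$ by the product of the means. This yields

$$c(t+h)-c(t)\le K\int_t^{t+h}\big(\|\beta(s)\|_{L^2}+\|\beta'(s)\|_{L^2}\big)\,ds,$$

where $K=\sup_s(\|Y(s)\|_{L^2}+\|Y'(s)\|_{L^2})$. Thus $c$ is the sum of an absolutely continuous function and a nonincreasing one. It is differentiable almost everywhere, and $c(T)-c(t_0)\le\int_{t_0}^T\dot c\,dt$. Now (19) gives (17). $\square$

**Proof of Theorem 1.1.** Write $\hat f(s)=f(s,\hat X,\hat u)$ and

$$\hat a(s)=H(s,\hat X,\hat u,\hat p,\hat\zeta)-\hat\gamma\cdot\hat X.$$

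This process is integrable. Itô's product rule for $L^2$ processes gives

$$E_t[\hat p(s)\cdot\hat X(s)]-\hat p(t)\cdot\hat X(t)=E_t\int_t^s(\hat a-\hat f)\,d\tau. \tag{20}$$

Let $(u,X)$ be admissible from $(t,x)$ in any representation. Take $A\in\mathcal F_t$ with $P(A)>0$. Under $P_A=P(\cdot\,|A)$, the adjoint is an $L^2$ process on $[t,T]$.

Apply Lemma 1.5 with $Y=X$, $Y'=\hat p$ under $P_A$, $a=-f(s,X,u)$ and $a'=\hat a$. Hypothesis (16) is (10) evaluated at the competitor's state and control. We obtain

$$E\int_t^Tf(s,X,u)\,ds+C(X(T),\hat p(T))\le E_A\Big[\hat p(t)\cdot x+\int_t^T\hat a\,ds\Big], \tag{21}$$

where the law of $\hat p(T)$ is taken under $P_A$.

For a function $\psi$, let $\psi^\#(p)=\sup_y\{\psi(y)-p\cdot y\}$. Integrate $g(y)\le p\cdot y+g^\#(p)$ against a coupling attaining $C(X(T),\hat p(T))$. With (21), this gives

$$J_u(t,x)\le E_A\Big[\hat p(t)\cdot x+\int_t^T\hat a\,ds+g^\#(\hat p(T))\Big]. \tag{22}$$

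By (9), $g^\#(\hat p(T))=g(\hat X(T))-\hat p(T)\cdot\hat X(T)$. By (20), the right side of (22) therefore equals

$$E_A\Big[\int_t^T\hat f\,ds+g(\hat X(T))+\hat p(t)\cdot(x-\hat X(t))\Big].$$

Since the competitor and $A$ are arbitrary, (11) follows. The choice $(t,x)=(0,x_0)$, $A=\Omega$ gives optimality. $\square$

**Example 1.6 (No representation satisfies the old condition).** The obstruction below is the familiar lack of a continuous complex square root, used for Wasserstein-valued maps in [15].

Choose a smooth $\rho\ge0$ with compact support in $(0,\infty)$ such that

$$|\rho'|\le1,\qquad \rho(l)\le 2l/3\ \text{ for all }l>0,\qquad \rho(1)=2/3.$$

For $x\in\mathbf R^2$ with polar angle $\vartheta$, put

$$e=(\cos\tfrac{3\vartheta}2,\ \sin\tfrac{3\vartheta}2)^\top,\qquad s(x)=\rho(|x|)\,e,\qquad \sigma(x)=\rho(|x|)\,ee^\top.$$

The vector $s$ is defined only up to sign, but $\sigma$ is single-valued and smooth. Let $\lambda$ be the standard Gaussian law on $\mathbf R^2$, let $U=[1,2]$, and take

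$$b=-\tfrac12x,\qquad \eta=uz,\qquad f=\tfrac12\big(|\sigma(x)|^2-|x|^2\big),\qquad g=-\tfrac12|x|^2,$$

with the Hilbert–Schmidt norm on matrices. In every representation, Itô's formula gives

$$J_u(t,x)=-\tfrac12|x|^2-E\int_t^Tu^2\,d\tau.$$

*Condition (10) holds.* Take $\hat u=1$ and $\hat p=-\hat X$, so that $\hat\gamma=-\hat X/2$ and $\hat\zeta=-\kappa(\hat X,1)$. Put $y=\hat X(t)$. The jump term in (6) is at most $-2u\le-2$. Hence the left side of (10) minus the right side is at most

$$\tfrac12\big(|\sigma(x)|^2+|\sigma(y)|^2\big)-\|\sigma(x)^\top\sigma(y)\|_{\rm tr}-\tfrac12|x-y|^2=\tfrac12\min_\pm|s(x)\pm s(y)|^2-\tfrac12|x-y|^2.$$

The derivative of a local branch of $s$ has singular values $|\rho'|$ and $3\rho/(2|x|)$, both at most $1$. Following a branch along the segment from $y$ to $x$ shows that the expression is nonpositive.

*Condition (10) with $H$ on the left fails in every representation.* Suppose it held for some $\tilde\kappa=(\tilde\sigma,\tilde\eta)$, some admissible pair and some adjoint process. Use (11) with competitors from the original representation. It gives, almost surely for all $x$,

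$$-\tfrac12|x|^2-(T-t)\le-\tfrac12|\hat X(t)|^2-E_t\int_t^T\hat u^2\,d\tau+\hat p(t)\cdot(x-\hat X(t)).$$

Thus $\hat u=1$ and $\hat p=-\hat X$, which determines $\hat\gamma$ and $\hat\zeta$. The assumed inequality at $u=1$ becomes

$$\|\tilde\kappa(t,x,1)-\tilde\kappa(t,\hat X(t),1)\|\le|x-\hat X(t)|\quad\text{for all }x.$$

For $t>0$, the law of $\hat X(t)$ has full support. Indeed, a single Gaussian jump in $(t-h,t]$ reaches any given ball with probability of order $h$, while the Brownian integral over that interval exceeds a given size with probability $O(h^2)$. It follows that $\tilde\sigma(t,\cdot,1)$ is $1$-Lipschitz for almost every $t$.

Fix such a $t$ and let $x$ run around the unit circle, $0\le\vartheta\le2\pi$. Since $\tilde\sigma\tilde\sigma^\top=ss^\top$, we have $\tilde\sigma=s(\vartheta)w(\vartheta)^\top$ for a Lipschitz unit vector $w$. As $s$ changes sign after one turn, $w(2\pi)=-w(0)$. But almost everywhere

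$$1\ge|\partial_\vartheta\tilde\sigma|^2=|s'|^2+|s|^2|w'|^2=1+\tfrac49|w'|^2.$$

So $w$ is constant, a contradiction.

## 2 Relation to dynamic programming

We now ask when every optimal pair satisfies (10). Throughout this section we assume:

**(A)** The filtration is generated by $B$ and $N$, and $U$ is compact. The functions $b,\sigma,\eta,f$ are differentiable in $x$, and they and their $x$-derivatives are continuous in $(t,x,u)$. The $x$-derivatives of $b,\sigma,f$ are bounded, and $|\eta(t,0,u,z)|+|\nabla_x\eta(t,x,u,z)|$ is bounded by a function of $z$ in $L^2(\lambda)$.

Let $\mathcal G$ be the class of concave $C^1$ functions with bounded gradient. For $g\in\mathcal G$, the usual adjoint equation is a BSDE with Lipschitz driver, so it has a unique $L^2$ solution [3].

For Lipschitz $\psi$ and $t\le s$, define

$$S_{t,s}\psi(x)=\sup_uE\Big[\int_t^sf(\tau,X,u)\,d\tau+\psi(X(s))\Big],\qquad X(t)=x.$$

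We use the dynamic programming principle in the following standard form (see [7, 22]). The function $S_{t,s}\psi$ is Lipschitz, $S_{t,T}=S_{t,s}S_{s,T}$, and for every control and every initial state $X(t)\in L^2(\mathcal F_t)$,

$$E_t\Big[\int_t^sf(\tau,X,u)\,d\tau+\psi(X(s))\Big]\le S_{t,s}\psi(X(t)). \tag{23}$$

Call the system *completely concave* if

$$(x,\theta)\mapsto S_{t,s}[G(\cdot,\theta)](x)$$

is concave whenever $t<s$ and $G:\mathbf R^n\times[-1,1]\to\mathbf R$ is continuous, concave, and Lipschitz in $x$ uniformly in $\theta$. In words, concavity is preserved even after a motionless coordinate is added to the state. Preservation of convexity has been studied for its own sake in [2, 10], among others.

Assume that the system is completely concave. Let $g\in\mathcal G$, let $(\hat u,\hat X)$ be optimal, and let $(\hat p,\hat\zeta)$ solve the usual adjoint equation. We derive (10) in three steps, keeping the notation $\hat f,\hat a$.

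By (23) and optimality,

$$V(t,\hat X(t))=E_t\Big[\int_t^s\hat f\,d\tau+V(s,\hat X(s))\Big]. \tag{24}$$

For $\xi\in L^2(\mathcal F_t)$, let $X^\theta$ solve (2) with the control $\hat u$ and $X^\theta(t)=\hat X(t)+\theta\xi$. By (A), dominated convergence and Gronwall's lemma, $(X^\theta-\hat X)/\theta$ converges in $L^2$ as $\theta\to0$, uniformly in time, to the solution $\Delta$ of the linearized equation. The product rule gives

$$E_t\Big[\int_t^s\nabla_xf(\tau,\hat X,\hat u)\cdot\Delta\,d\tau+\hat p(s)\cdot\Delta(s)\Big]=\hat p(t)\cdot\xi. \tag{25}$$

*Step 1: the adjoint is the gradient of $V$.* This is the envelope argument of [4]. The function $V(t,\cdot)$ is concave. Take $s=T$ and a constant $\xi\in\mathbf Q^n$. By (23)–(25), its directional derivative at $\hat X(t)$ in the direction $\xi$ is almost surely at least $\hat p(t)\cdot\xi$. Every supergradient $p$ there thus satisfies $p\cdot\xi\ge\hat p(t)\cdot\xi$ for all rational $\xi$. Hence, for every $t$, almost surely $V(t,\cdot)$ is differentiable at $\hat X(t)$ and

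$$\hat p(t)=\nabla_xV(t,\hat X(t)). \tag{26}$$

*Step 2: an inequality between laws.* Fix $t<s$ and $x$. Put $v=V(s,\cdot)$, let $L$ be its Lipschitz constant, and let $D=\{|p|\le L\}$. The set $\{v^\#<\infty\}$ lies in $D$. For continuous $k:D\to\mathbf R$, define

$$G(y,\theta)=\inf_{p:\,v^\#(p)<\infty}\{p\cdot y+(1-\theta)v^\#(p)+\theta k(p)\},\qquad \psi_k(y)=\min_{p\in D}\{p\cdot y+k(p)\}.$$

On $\mathbf R^n\times[-1,1]$, the function $G$ is finite, concave, upper semicontinuous and $L$-Lipschitz in $y$. It is therefore continuous. Also $G(\cdot,0)=v$ and $G(\cdot,1)\ge\psi_k$. Concavity and linear growth give a constant $K$ with

$$|G(y,\theta)-G(y,0)|\le K|\theta|(1+|y|)\qquad(|\theta|\le\tfrac12). \tag{27}$$

Suppose that $p_0=\nabla v(y)$ exists. We claim that $G$ is differentiable at $(y,0)$, with gradient $(p_0,\,k(p_0)-v^\#(p_0))$.

To see this, let $(y_j,\theta_j)\to(y,0)$ with $\theta_j<1$. The infimum defining $G(y_j,\theta_j)$ is attained at some $p_j$, and $(p_j,\,k(p_j)-v^\#(p_j))$ is a supergradient of $G$ there. Continuity of $G$ gives $p_j\cdot y+v^\#(p_j)\to v(y)$. The lower semicontinuous function $p\mapsto p\cdot y+v^\#(p)$ has the unique minimizer $p_0$ on $D$. Hence $p_j\to p_0$ and $v^\#(p_j)\to v^\#(p_0)$. So these supergradients converge, which proves the claim.

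Now take $\xi=x-\hat X(t)$ and set

$$w(\theta)=S_{t,s}[G(\cdot,\theta)](\hat X(t)+\theta\xi),\qquad w_0(\theta)=E_t\Big[\int_t^sf(\tau,X^\theta,\hat u)\,d\tau+G(X^\theta(s),\theta)\Big].$$

Complete concavity makes $w$ concave. By (23) and (24), $w(\theta)\ge w_0(\theta)$ almost surely, with equality at $\theta=0$. For $\theta<0$ it follows that

$$w(1)-w(0)\le\frac{w(\theta)-w(0)}\theta\le\frac{w_0(\theta)-w_0(0)}\theta.$$

By the claim and (25)–(27), the last quotient converges in $L^1$, as $\theta\uparrow0$, to

$$\hat p(t)\cdot\xi+E_t\big[k(\hat p(s))-v^\#(\hat p(s))\big].$$

By (26), $v^\#(\hat p(s))=V(s,\hat X(s))-\hat p(s)\cdot\hat X(s)$. Using (20) and (24), we arrive at

$$S_{t,s}\psi_k(x)\le w(1)\le\hat p(t)\cdot x+E_t\Big[\int_t^s\hat a\,d\tau+k(\hat p(s))\Big]. \tag{28}$$

Let $X$ start from $(t,x)$ with a constant control $u\in U$. The left side of (28) is at least $E[\int_t^sf(\tau,X,u)\,d\tau+\psi_k(X(s))]$. Let $\mu'$ be the conditional law of $\hat p(s)$ given $\mathcal F_t$. Kantorovich duality for the cost $p\cdot y+L|y|$ on $\mathbf R^n\times D$ shows that

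$$\sup_k\Big\{E\psi_k(X(s))-\int k\,d\mu'\Big\}=C(X(s),\mu').$$

A countable uniformly dense set of functions $k$ suffices here. Thus, almost surely,

$$E\int_t^sf(\tau,X,u)\,d\tau+C(X(s),\mu')-x\cdot\hat p(t)\le E_t\int_t^s\hat a\,d\tau. \tag{29}$$

*Step 3: the limit.* Let $t$ be regular for $\hat p$ and a Lebesgue point of $\hat a$ as an $L^1(P)$-valued function. Almost every $t$ qualifies. The process $X$ of Step 2 is independent of $\mathcal F_t$, and $t$ is regular for it by (A).

Divide (29) by $s-t$ and let $s\downarrow t$. Lemmas 1.3 and 1.4, with limits in probability, give

$$f(t,x,u)+b(t,x,u)\cdot\hat p(t)-\hat\gamma(t)\cdot x+\langle\kappa(t,x,u),\hat\zeta(t)\rangle_*\le\hat a(t)\quad\text{a.s.}$$

This holds simultaneously on a countable dense set of $(x,u)$, and by continuity for all $(x,u)$. It is (10).

*The converse.* Drop the assumption of complete concavity. Suppose instead that for every interval $[t,s]$, initial point and $g\in\mathcal G$, some pair satisfies the hypotheses of Theorem 1.1.

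Let $G$ be as in the definition of complete concavity. Mollification in $x$ preserves its properties and changes it uniformly little, so we may assume $G(\cdot,\theta)\in\mathcal G$. Fix $(\bar x,\bar\theta)$, and take such a pair for the initial point $\bar x$ and the reward $G(\cdot,\bar\theta)$.

Inequality (21) does not involve the terminal reward. The argument leading to (22) therefore gives, for all $(x,\theta)$,

$$S_{t,s}[G(\cdot,\theta)](x)\le E\Big[\hat p(t)\cdot x+\int_t^s\hat a\,d\tau+\sup_y\{G(y,\theta)-\hat p(s)\cdot y\}\Big],$$

with equality at $(\bar x,\bar\theta)$. Since $G$ is jointly concave, the right side is concave in $(x,\theta)$, with values in $(-\infty,\infty]$. A function touched from above at every point by a concave function is concave.

These arguments establish the following.

**Theorem 2.1.** *Assume (A).*

*(i) Let the system be completely concave and $g\in\mathcal G$. Then an admissible pair is optimal if and only if the solution of the usual adjoint equation satisfies (10). In that case (26) holds.*

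*(ii) Suppose that for every subinterval of $[0,T]$, initial point and $g\in\mathcal G$, some pair satisfies the hypotheses of Theorem 1.1. Then the system is completely concave.*

*In particular, if all the problems in (ii) have optimal controls, then (10) is necessary in all of them exactly when the system is completely concave.*

**Remark 2.2.** Here is a sufficient criterion in terms of the coefficients. Suppose that for all $t$, $(x_1,u_1)$ and $(x_2,u_2)$ there is a $u\in U$ such that, at $\bar x=(x_1+x_2)/2$:

- $b(t,\bar x,u)$ is the average of the two drifts, and $f(t,\bar x,u)$ is at least the average of the two running rewards;
- for some infinitely divisible coupling $(\xi_1,\xi_2)$ of the laws $\Gamma_1(\kappa(t,x_i,u_i))$, the law of $(\xi_1+\xi_2)/2$ is the convolution of $\Gamma_1(\kappa(t,\bar x,u))$ with a centred infinitely divisible law.

By Jensen's inequality, the Euler operator $G\mapsto\max_u\{hf+\int G(x+hb+y,\theta)\,\Gamma_h(\kappa)(dy)\}$ then preserves joint concavity. Its iterates converge to $S_{t,s}G$, because step controls are dense and the Euler scheme converges in $L^2$ uniformly in the control. So the system is completely concave.

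The criterion covers convex $U$ with affine $b,\kappa$ and concave $f$. It also covers $dX=u\,dB$ with $U=\{-1,1\}$ and $f=0$, where every control is optimal. There, for strictly concave $g\in\mathcal G$, we have $H=u\hat u\,V_{xx}$ with $V_{xx}<0$, so $\hat u$ never maximizes $H$. Thus Theorem 2.1(i) is false with $H$ in place of $H_*$.

## 3 An application to finance

Consider a market with zero interest rate and two traded risks, a Brownian motion $B_0$ and a Poisson process $N_1$ of rate $\lambda_1>0$. Their risk premia are $\alpha_0,\alpha_1>0$.

There is also an outside business with mean return $\mu$ and volatility $\varsigma\ge0$. Its losses arrive according to a Poisson random measure $N_2$ with Lévy measure $\nu$ on $(0,\infty)$, where $\int z^2d\nu<\infty$. All noises are independent. With positions $u=(v_0,v_1,v_2)$, wealth follows

$$dX=v_0(\alpha_0\,dt+dB_0)+v_1(\alpha_1\lambda_1\,dt-d\tilde N_1)+v_2\Big(\mu\,dt+\varsigma\,dB_2-\int z\,\tilde N_2(dt,dz)\Big). \tag{30}$$

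**Example 3.1 (Mutually exclusive investments).** The investor maximizes $Eg(X(T))$. She may switch between trading and the business at any time, but cannot do both at once:

$$U=\{(v_0,v_1,0):v_0,v_1\in\mathbf R\}\cup\{(0,0,v_2):v_2\ge0\}.$$

The state price density of the traded risks solves

$$dZ=Z(t^-)(-\alpha_0\,dB_0+\alpha_1\,d\tilde N_1)=:Z(t^-)\,\zeta_0\,dW,\qquad Z(0)=1.$$

As in the martingale method [8], suppose there are $y>0$ and a square-integrable function $\xi$ of $Z(T)$ such that

$$yZ(T)\text{ is a supergradient of }g\text{ at }\xi,\qquad E[Z(T)\xi]=x_0. \tag{31}$$

For the mean-variance reward $-\frac12(x-a)^2$ with $a>x_0$, take $\xi=a-yZ(T)$. For power utility $x^\gamma/\gamma$ with $0\ne\gamma<1$ and $x_0>0$, take $\xi=(yZ(T))^{1/(\gamma-1)}$. In both cases the budget equation determines $y$.

Equation (30) with $v_2=0$ and terminal value $\xi$ is a linear BSDE in the filtration of $B_0$ and $N_1$. Let $(\hat u,\hat X)$ be its $L^2$ solution. Since $Z\hat X$ is a martingale, $\hat X(0)=x_0$. The supergradient inequality shows that $g^-(\xi)$ is integrable, so the pair is admissible.

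Take $\hat p=yZ$, $\hat\gamma=0$ and $\hat\zeta=\hat p(t^-)\zeta_0$. Then $H=v_2\mu\hat p$. For every $\mu>0$ this is unbounded on $U$, and the maximum condition of [12] fails.

To compute $H_*$, let $\kappa_2$ be the noise coefficient of one unit of the business. In (6), the jumps of $\zeta_0$ have size $\alpha_1$ and total rate $\lambda_1$. The infimum is attained by matching them with the largest losses. With $Q(w)=\inf\{z\ge0:\nu((z,\infty))\le w\}$, we find

$$\langle\kappa_2,\zeta_0\rangle_*=-\bar\mu,\qquad \bar\mu:=\alpha_0\varsigma+\alpha_1\int_0^{\lambda_1}Q(w)\,dw. \tag{32}$$

**Theorem 3.2.** *(i) If $\mu\le\bar\mu$, then for every horizon and every concave $g$ for which (31) has a solution, it is optimal to replicate $\xi$ and never enter the business.*

*(ii) If $\mu>\bar\mu$, then for every sufficiently small $T$ there is a finite, nondecreasing, concave $g$ for which $u\equiv(0,0,1)$ is strictly better than every admissible strategy with $v_2\equiv0$.*

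*Proof.* (i) The right side of (10) is zero. If $v_2=0$, then $H_*\le H=0$. If $u=(0,0,v_2)$, then $H_*=v_2\hat p\,(\mu-\bar\mu)\le0$. Theorem 1.1 applies.

(ii) Let $X$ be the wealth for $u\equiv(0,0,1)$. Lemmas 1.3 and 1.4 at $t=0$ give

$$C(X(T),Z(T))=x_0+T(\mu-\bar\mu)+o(T),$$

which exceeds $x_0$ for small $T$. Apply Kantorovich duality to the cost $\frac12(x+z)^2$ on $\mathbf R\times[0,\infty)$. It gives bounded continuous $\phi,\chi$ such that, with $k(z)=\frac12z^2-\chi(z)$,

$$\phi(x)-\tfrac12x^2\le xz+k(z),\qquad E\big[\phi(X(T))-\tfrac12X(T)^2\big]>x_0+Ek(Z(T)).$$

The function $g(x)=\inf_{z\ge0}\{xz+k(z)\}$ is finite, nondecreasing and concave, and $Eg(X(T))>x_0+Ek(Z(T))$. For any admissible wealth $X'$ with $v_2\equiv0$, the product $ZX'$ is a martingale, so $Eg(X'(T))\le x_0+Ek(Z(T))$. $\square$

**Remark 3.3.** The quantity $C(X(T),Z(T))$ is Dybvig's distributional price [9], the least cost of a payoff with the law of $X(T)$. In this example, $H_*$ measures the rate at which that price is created, and $\bar\mu$ is the return at which the business creates none.

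## References

[1] A. Alfonsi, J. Corbetta and B. Jourdain, *Evolution of the Wasserstein distance between the marginals of two Markov processes*, Bernoulli, 24 (2018); arXiv:1606.02994.

[2] O. Alvarez, J.-M. Lasry and P.-L. Lions, *Convex viscosity solutions and state constraints*, J. Math. Pures Appl., 76 (1997), pp. 265–288.

[3] G. Barles, R. Buckdahn and E. Pardoux, *Backward stochastic differential equations and integral-partial differential equations*, Stochastics Stochastics Rep., 60 (1997), pp. 57–83.

[4] L. M. Benveniste and J. A. Scheinkman, *On the differentiability of the value function in dynamic models of economics*, Econometrica, 47 (1979), pp. 727–732.

[5] J. Bion-Nadal and D. Talay, *On a Wasserstein-type distance between solutions to stochastic differential equations*, Ann. Appl. Probab., 29 (2019), pp. 1609–1639.

[6] J.-M. Bismut, *Conjugate convex functions in optimal stochastic control*, J. Math. Anal. Appl., 44 (1973), pp. 384–404.

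[7] R. Buckdahn, Y. Hu and J. Li, *Stochastic representation for solutions of Isaacs' type integral-partial differential equations*, Stochastic Process. Appl., 121 (2011), pp. 2715–2750.

[8] J. C. Cox and C.-F. Huang, *Optimal consumption and portfolio policies when asset prices follow a diffusion process*, J. Econom. Theory, 49 (1989), pp. 33–83.

[9] P. H. Dybvig, *Distributional analysis of portfolio choice*, J. Business, 61 (1988), pp. 369–393.

[10] E. Ekström and J. Tysk, *Convexity preserving jump-diffusion models for option pricing*, J. Math. Anal. Appl., 330 (2007), pp. 715–728.

[11] H. Eyjolfsson and K. R. Dahl, *Stochastic control with self-exciting processes*, arXiv:2605.12035.

[12] N. C. Framstad, B. Øksendal and A. Sulem, *A sufficient stochastic maximum principle for optimal control of jump diffusions and applications to finance*, J. Optim. Theory Appl., 121 (2004), pp. 77–98. Numbering follows the revision of May 2005.

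[13] N. Guillen, C. Mou and A. Święch, *Coupling Lévy measures and comparison principles for viscosity solutions*, Trans. Amer. Math. Soc., 372 (2019), pp. 7327–7370.

[14] W. Y. Kang and T. S. Lim, *On optimal Markovian couplings of Lévy processes*, arXiv:2509.23086.

[15] H. Lavenant, *Harmonic mappings valued in the Wasserstein space*, J. Funct. Anal., 277 (2019), pp. 688–785.

[16] G. Leitmann and H. Stalford, *A sufficiency theorem for optimal control*, J. Optim. Theory Appl., 8 (1971), pp. 169–174.

[17] T. S. Lim and R. S. Ooi, *Optimal couplings of Lévy processes in the class of immersion couplings*, arXiv:2606.24290.

[18] G. Liu and M. Wang, *Maximum principle for stochastic delay evolution equations with jumps*, arXiv:2612.01344.

[19] X. Ma, Q. Meng and S. Tang, *New general maximum principles for optimal control of stochastic differential equations with random jumps: a random field approach*, arXiv:2612.33013.

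[20] I. Olkin and F. Pukelsheim, *The distance between two random vectors with given dispersion matrices*, Linear Algebra Appl., 48 (1982), pp. 257–263.

[21] S. Peng, *A general stochastic maximum principle for optimal control problems*, SIAM J. Control Optim., 28 (1990), pp. 966–979.

[22] H. Pham, *Optimal stopping of controlled jump diffusion processes: a viscosity solution approach*, J. Math. Systems Estim. Control, 8 (1998), pp. 1–27.

[23] A. Seierstad and K. Sydsæter, *Sufficient conditions in optimal control theory*, Internat. Econom. Rev., 18 (1977), pp. 367–391.

[24] C. Villani, *Optimal transport: old and new*, Springer, Berlin, 2009.

[25] X. Zhang, R. J. Elliott and T. K. Siu, *A stochastic maximum principle for a Markov regime-switching jump-diffusion model and its application to finance*, SIAM J. Control Optim., 50 (2012), pp. 964–990.

[26] X. Y. Zhou, *Sufficient conditions of optimality for stochastic systems with controllable diffusions*, IEEE Trans. Automat. Control, 41 (1996), pp. 1176–1179.
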